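# Optimal Value Inference for Reinforcement Learning in Nearly Linear Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu et al. (2026) proved asymptotic normality for an estimator of the optimal average reward of a fixed finite Markov decision process, allowing tied actions and time-varying behavior. We extend this result to general state spaces described by a growing number of features, and determine how fast that number can grow. Our estimator averages rewards with weights that are predictable and also balance the features almost exactly. It requires no product-rate condition on nuisance estimators. With $n$ transitions and a positive action gap, the dimension can be within logarithmic factors of $n$, even for a single trajectory. Under a margin condition with exponent $\alpha$, it can be within logarithmic factors of $n^{\alpha/(1+\alpha)}$. Lower bounds for all estimators show that both ranges are optimal up to logarithms.

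**Keywords:** Reinforcement learning, optimal value inference, function approximation, balancing weights, minimax lower bound.

## 1 Introduction

A retailer with a log of replenishment decisions may want to know the best long-run performance its system allows. So may a platform with a log of recommendations. In such applications the state records many inventories or a user's history, and few states are observed twice. Any useful model then has a dimension that is large relative to the sample size. This paper asks how large that dimension can be if we still want a normal confidence interval for the optimal average reward $J^*$.

Lu et al. (2026) construct such an interval for a fixed finite Markov decision process (MDP). They smooth the Bellman equation and apply double machine learning. Their theorem allows tied actions, time-varying behavior, and fixed or diverging horizons. It assumes an identification condition over signed action weights, and it requires products of nuisance errors to be $o_p(n^{-1/2})$. A nuisance with $d$ unrestricted coefficients typically has error of order $\sqrt{d/n}$, so the latter requirement corresponds to $d=o(\sqrt n)$.

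Our approach starts from a weighted average of the rewards. Its error is a weighted sum of Bellman residuals plus an imbalance between current and next states. Cross-fitted weights make the first part a martingale but leave an imbalance. Weights fitted on the evaluation sample remove the imbalance but are correlated with the residuals. We obtain both advantages by processing the data in windows and passing the imbalance of each window to the next. The imbalance decays geometrically, and each weight is fixed before its own residual is revealed.

Write $\kappa$ for the effective dimension of the features and $\Gamma$ for the smallest positive action gap. The contributions are as follows.

**Inference on general state spaces.** For fixed horizons, we prove asymptotic normality when
$$n\gg\kappa\log n\,(\Gamma^{-2}+\log^2n).$$
For geometrically mixing trajectories of any length, $\log^2n$ becomes $\log^3n$. Exact ties are unrestricted, and near ties are allowed under a margin condition.

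**Weaker conditions in finite MDPs.** For a fixed finite MDP, we recover the conclusion of Lu et al. for $J^*$ with the same limiting variance. Their identification and nuisance-rate assumptions are not needed, and one trajectory suffices.

**Lower bounds.** Root-$n$ estimation is impossible when $n\le c\kappa\Gamma^{-2}\log\kappa$. For fixed horizons, $\Gamma\le1/\log n$, and $\kappa$ at least a power of $n$, this matches the order of our sufficient condition, including the logarithm. Under a margin condition, the two bounds match up to logarithms.

### 1.1 Related Work

**Nonregular value inference.** Luedtke and van der Laan (2016) and Whitehouse et al. (2025) treat nonunique optimal treatments. Wei (2025) treats ties in fixed finite discounted MDPs. Shi et al. (2022) allow continuous states and estimated policies, using $o(\sqrt n)$ basis functions. Thresholding estimated contrasts is an established response to ties (Chakraborty et al., 2010). Combining pointwise errors with a margin condition to bound regret appears in Hu et al. (2021).

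**Off-policy evaluation.** Yin and Wang (2020) and Duan and Wang (2020) give sharp error bounds in tabular and linear models. Wang et al. (2023) use balancing weights, and Hallak and Mannor (2017) propagate occupancy ratios forward. Shi et al. (2021) allow slower polynomial nuisance rates by repeated debiasing with a conditional density ratio. Jain et al. (2026) use an Onsager correction in high dimensions. Off-policy evaluation concerns a given policy, whereas our target involves an unknown and possibly nonunique optimizer.

**Bias removal and lower bounds.** Predictable weights that reduce a residual imbalance come from the decorrelation method of Deshpande et al. (2018) for linear regression. Reverse experience replay uses a related martingale structure (Agarwal et al., 2022), and Newey and Robins (2018) reduce bias by fitting different nuisances on separate samples. We iterate predictable balancing through the dynamics and control the resulting error in nearly linear dimension. Our lower bounds use the moment-matching method of Lepski et al. (1999) and Cai and Low (2011).

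**Paper organization.** Section 2 gives the setup, and Section 3 constructs the weights. Section 4 presents the estimator and the main theorem. Section 5 supplies the nuisance estimator, Section 6 gives the lower bounds, and Section 7 discusses limitations. All proofs are in the appendix.

## 2 Problem Setup

Let $\mathcal S$ be a standard Borel state space, $\mathcal A$ a finite action space, and $\mathcal X=\mathcal S\times\mathcal A$. We observe $N\ge1$ independent trajectories of $H$ transitions each. Put $n=NH$ and list the transitions consecutively as
$$Z_i=(X_i,R_i,S_i'),\qquad X_i=(S_i,A_i),\qquad i=1,\dots,n.$$
Given $Z_1,\dots,Z_{i-1}$ and $X_i=x$, the law of $(R_i,S_i')$ depends only on $x$. Rewards lie in $[0,1]$ and have mean $R^*(x)$. The transition kernel is $P(\cdot\mid x)$. The behavior policy is unknown and may depend on time and history. Let $\bar\mu$ and $\bar\nu$ be the averages of the laws of the $X_i$ and the $S_i'$.

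For a stationary policy $\pi$, write $(\pi g)(s)=\sum_a\pi(a\mid s)g(s,a)$, $P^\pi=\pi P$, and $\widetilde P^\pi=(I+P^\pi)/2$. Write $\operatorname{sp}(f)=\sup f-\inf f$. For a signed measure $\mu$, let $\mu f=\int f\,d\mu$ and $\|\mu\|_1=\sup_{|f|\le1}|\mu f|$. An unmarked norm is the Euclidean or operator norm.

Limits are taken as $n\to\infty$. The model may change with $n$, subject to $|\mathcal A|\le n$, but the constants $\tau$ and $v_0$ below are fixed. Constants $C$ depend only on these two.

**Assumption 1 (Ergodicity).** For some integer $\tau\ge1$, all policies $\pi_1,\dots,\pi_\tau$ and all bounded measurable $f$ satisfy
$$\operatorname{sp}(\widetilde P^{\pi_1}\cdots\widetilde P^{\pi_\tau}f)\le\operatorname{sp}(f)/2.$$

**Lemma 1.** Under Assumption 1, with $\varrho=2^{-1/\tau}$,
$$\operatorname{sp}(\widetilde P^{\pi_1}\cdots\widetilde P^{\pi_k}f)\le2\varrho^k\operatorname{sp}(f),\qquad \operatorname{sp}(f)\le\tau\operatorname{sp}(f-P^\pi f).\tag{1}$$
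Each $\pi$ has a unique invariant law $\nu^\pi$, average reward $J^\pi=\nu^\pi\pi R^*$, and a function $V^\pi$ with $J^\pi+V^\pi=\pi(R^*+PV^\pi)$. The optimum $J^*=\max_\pi J^\pi$ satisfies $J^*+V^*=\max_a(R^*+PV^*)$ for some $V^*$. These functions can be chosen with span and supremum norm at most $\tau$.

Set $Q^*=R^*-J^*+PV^*$ and $\Delta(s,a)=V^*(s)-Q^*(s,a)\in[0,\tau+1]$. Invariance of $\nu^\pi$ gives
$$J^*-J^\pi=\nu^\pi\pi\Delta.\tag{2}$$
Let $\pi^{\rm unif}$ be uniform over $\{a:\Delta(s,a)=0\}$, and let $\nu^{\rm unif}$ be its invariant law. Let $\Gamma$ be the infimum of the positive values of $\Delta$. We measure near ties by
$$\mathcal N_t=\{s:0<\Delta(s,a)\le t\text{ for some }a\},\qquad\omega(t)=\nu^{\rm unif}(\mathcal N_t).$$
Exact ties do not contribute to $\omega$, and $\omega(t)=0$ for $t<\Gamma$.

**Assumption 2 (Features).** A known map $\phi:\mathcal X\to\mathbb R^d$ has invertible $\Sigma=\bar\mu(\phi\phi^\top)$, and
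$$\sup_x\phi(x)^\top\Sigma^{-1}\phi(x)\le\kappa.$$
The span $\mathcal F$ of its coordinates contains the constants. The function $R^*$, and every $Pf$ with $|f|\le1$, lie within supremum distance $\eta=o(n^{-1/2})$ of $\mathcal F$.

We enlarge $\eta$ if necessary so that $\eta\ge1/n$. Taking a trace shows that $\kappa\ge d$. The approximation is exact for linear MDPs (Jin et al., 2020). It is also exact for every finite MDP with indicator features, where $\kappa=1/\min_x\bar\mu(x)$.

Let $\beta_{\rm mix}(q)$ be the largest, over $t$, of the total variation distance between the joint law of $(Z_i)_{i\le t}$ and $(Z_i)_{i>t+q}$ and the product of their laws.

**Assumption 3 (Mixing).** An integer $q=q_n\ge1$ satisfies $(n/q)\beta_{\rm mix}(q)\to0$.

The choice $q=H$ is always valid. Under geometric mixing, $q$ can be a multiple of $\log n$.

## 3 Predictable Balancing Weights

Choose an integer $r\ge2$, which may diverge arbitrarily slowly, such that
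$$r\to\infty,\qquad r^5q\kappa\log^3n/n\to0.\tag{3}$$
Set $L=\lceil r\log n\rceil$ and $B=(r+2)^2L^2$. Using randomization independent of the data, form windows as follows.

1. Cut the indices into segments of length $q$, and collect consecutive segments into groups of $r$. Pad the last group with empty positions.
2. Delete one uniformly chosen segment from each group, independently across groups. Call the remaining runs of consecutive indices *blocks*. Each has length at most $2rq$.
3. Assign each block independently and uniformly to one of the *windows* $W_0,\dots,W_{B-1}$.

We process the data window by window and block by block, keeping time order within blocks. Let $\mathcal H_i$ be generated by the randomization, the transitions processed before $i$, and $X_i$. A weight for transition $i$ is *predictable* if it is $\mathcal H_i$-measurable. Put
$$G_b=\frac Bn\sum_{i\in W_b}\phi(X_i)\phi(X_i)^\top.$$

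**Lemma 2.** Suppose Assumptions 2–3 and (3) hold. Replacing the blocks by independent blocks with the same marginal laws, given the randomization, changes their joint law by $o(1)$ in total variation. Under the new law:

(a) Given $\mathcal H_i$, the pair $(R_i,S_i')$ follows the MDP law at $X_i$.

(b) For some deterministic $\delta\to0$, the event $\mathcal G=\{\max_b\|\Sigma^{-1/2}G_b\Sigma^{-1/2}-I\|\le\delta\}$ has probability tending to one.

We work under this new law from now on. The procedure is invariant under invertible linear changes of $\phi$, so the analysis takes $\Sigma=I$. Then $\|\phi(x)\|\le\sqrt\kappa$ and $\|\theta^\top\phi\|_{\bar\mu,2}=\|\theta\|$. Call a window *regular* if $\|G_b-I\|\le\delta$. If $G_0$ is singular, set all weights to zero.

An *epoch of size $m$* consists of $m+L$ consecutive windows after $W_0$, numbered locally by $j=1,\dots,m+L$. Its first $m$ windows are its *main windows*. For a target $u\in\mathbb R^d$, put $\rho_1=u/m$ and define
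$$w_i(u)=\frac Bn\phi(X_i)^\top G_0^{-1}\rho_j\quad(i\in W_j),\qquad \rho_{j+1}=(I-G_jG_0^{-1})\rho_j+\mathbf 1\{j<m\}\frac um.\tag{4}$$
Each main window receives an equal share of the target together with the preceding imbalance. The last $L$ windows remove the imbalance that remains. If $u$ is determined before the epoch, the weights are predictable. Write $n_m=nm/B$.

**Proposition 1.** Suppose Assumption 2 and (3) hold, and that $W_0$ and the windows of the epoch are regular. For large $n$, the following hold.

(a) $\sum_iw_i(u)^2\le C\|u\|^2/n_m$ and $\sum_i|w_i(u)|\le C\|u\|$.

(b) Let $u=\mu\phi$ for a signed measure $\mu$ on $\mathcal X$. If $\|g\|_\infty\le M$ and $g$ is within $M\eta$ of $\mathcal F$, then
$$\Big|\sum_iw_i(u)g(X_i)-\mu g\Big|\le CM\eta(\|u\|+\|\mu\|_1).$$

(c) For every $u'\in\mathbb R^d$,
$$\sum_i\Big(w_i(u)-\mathbf 1\{i\text{ is in a main window}\}\frac{\phi(X_i)^\top u'}{n_m}\Big)^2\le\frac{C(\delta^2\|u\|^2+\|u-u'\|^2)}{n_m}.$$

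## 4 Inference for the Optimal Value

### 4.1 Adjoint Weights and the Estimator

Section 5 constructs pilot functions $(\widehat Q,\widehat V)$ from the first $(2r+2)L^2$ windows after $W_0$. Given a threshold $\epsilon>0$, let $\widehat\pi(\cdot\mid s)$ be uniform over
$$\{a:\widehat Q(s,a)\ge\max_{a'}\widehat Q(s,a')-\epsilon\}.$$

Use the next $(r+1)^2L^2$ windows as $K=(r+1)L$ evaluation epochs $E_0,\dots,E_{K-1}$, each of size $m=rL$. Fix a state $s_0$ and let $\nu_0=\delta_{s_0}$ be the point mass there. In epoch $k$, set $u_k=\nu_k\widehat\pi\phi$ and $w_i=w_i(u_k)$, and update
$$\nu_{k+1}=\frac12\nu_k+\frac12\sum_{i\in E_k}w_i\delta_{S_i'}+\frac12\Big(1-\sum_{i\in E_k}w_i\Big)\delta_{s_0}.\tag{5}$$
Each $\nu_k$ is a signed measure of total mass one. Only the vector $u_k$ needs to be stored.

Let $\widehat w_i=w_i/m$ in epochs $L,\dots,K-1$, and $\widehat w_i=0$ elsewhere. Our estimators are
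$$\widehat J=\sum_i\widehat w_iR_i,\qquad\widehat\sigma^2=n\sum_i\widehat w_i^2\{R_i+\widehat V(S_i')-\widehat Q(X_i)\}^2.$$

Define the adjoint weight $\lambda$ as the unique element of $\mathcal F$ with $\bar\mu(\lambda g)=\nu^{\rm unif}\pi^{\rm unif}g$ for all $g\in\mathcal F$. Taking $g=1$ gives $\|\lambda\|_{\bar\mu,2}\ge1$. Set
$$v^*(x)=\operatorname{Var}(R+V^*(S')\mid X=x),\qquad\sigma^2=\bar\mu(\lambda^2v^*).$$

### 4.2 Theoretical Results on Inference

**Assumption 4 (Nondegeneracy).** $\sigma^2\ge v_0\|\lambda\|_{\bar\mu,2}^2$ for a constant $v_0>0$.

This holds whenever $\inf_xv^*(x)\ge v_0$.

**Theorem 1 (Inference in growing dimension).** Suppose Assumptions 1–4 and (3) hold, and
$$r^2\sqrt{\kappa\log n/n}\le\epsilon\to0,\qquad\sqrt n\,\epsilon\,\omega(2\epsilon)\to0.\tag{6}$$
Then
$$\frac{\sqrt{NH}(\widehat J-J^*)}{\sigma}\xrightarrow{d}N(0,1),\qquad\frac{\widehat\sigma}{\sigma}\xrightarrow{p}1.$$
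Consequently, Wald intervals centered at $\widehat J$ with standard error $\widehat\sigma/\sqrt{NH}$ have asymptotically nominal coverage.

**Corollary 1 (Admissible dimensions).** Suppose Assumptions 1–4 hold and $q\kappa\log^3n=o(n)$. The parameters $r$ and $\epsilon$ can be chosen to satisfy (3) and (6) in either of the following cases:

(i) $\kappa\log n=o(n\Gamma^2)$.

(ii) $\omega(t)\le C_0t^\alpha$ for all $t>0$, with $C_0,\alpha>0$ fixed, and $\kappa\log n=o(n^{\alpha/(1+\alpha)})$.

**Corollary 2 (Fixed finite MDPs).** Consider a fixed finite MDP in which every $P^\pi$ is irreducible and $\min_xv^*(x)>0$. Let the behavior policy be Markov and possibly time-varying, with $\min_x\bar\mu(x)$ bounded away from zero. Suppose that $H$ is fixed, or that the strong-mixing coefficients of the state-action process have sums bounded uniformly in $H$. Then Theorem 1 applies with indicator features, $q=\lceil n^{2/3}\rceil$, $r=\lceil\log n\rceil$, and $\epsilon=n^{-1/4}$.

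**Remark 1.** After rescaling rewards, the hypotheses of Corollary 2 are a subset of those in the main theorem of Lu et al. Here $\sigma^2$ is the limit of their variance as the smoothing vanishes. They show that it is the efficiency bound for fixed $H$ when optimal actions are unique.

**Remark 2 (Continuous states).** Let $\mathcal S=[0,1]^D$, fix $\mathcal A$, and suppose $\bar\mu$ has a density bounded away from zero. Suppose $R^*(\cdot,a)$ and $Pf(\cdot,a)$, for $|f|\le1$, have uniformly bounded Hölder norms of order $p$. Piecewise polynomials on a regular grid give $\kappa=O(d)$ and approximation error $O(d^{-p/D})$. Under Assumptions 1 and 4, geometric mixing, and margin exponent $\alpha$, Corollary 1 applies with $d\asymp n^c$ for any
$$\frac D{2p}<c<\frac\alpha{1+\alpha}.$$
No smoothness of the behavior density or of the occupancy ratio is required.

## 5 Nuisance Estimation

The pilot is a damped value iteration with the regression weights (4). Set $V_0=0$. For $k=0,\dots,L-1$, take a fresh epoch of size $m_k=\lceil rL^2/(L-k)^2\rceil$ and compute
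$$Q_k(x)=\sum_iw_i(\phi(x))\{R_i+V_k(S_i')\}.$$
To obtain $V_{k+1}$, form $(V_k+\max_aQ_k)/2$, subtract its value at $s_0$, and truncate to $[-r,r]$. Return $(\widehat Q,\widehat V)=(Q_{L-1},V_{L-1})$. Each $Q_k$ belongs to $\mathcal F$, and the number of windows used is $\sum_k(m_k+L)\le(2r+2)L^2$.

A bound on the error at every state could cost another factor $\sqrt d$. We avoid this by allowing an exceptional set that is hard to reach under any action.

**Proposition 2.** Suppose Assumptions 1–3, (3), and the first condition in (6) hold. There is a set $\mathcal B\subseteq\mathcal S$, determined by $W_0$ and the pilot windows, such that the following hold with probability tending to one.

(a) $\sup_xP(\mathcal B\mid x)\le\epsilon$ and $\nu^{\rm unif}(\mathcal B)\le1/n$. No evaluation transition has $S_i$ or $S_i'$ in $\mathcal B$.

(b) For some $c_0\in\mathbb R$, all $s\notin\mathcal B$ and all $a$,
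$$|\widehat V(s)-V^*(s)-c_0|\le\epsilon/2,\qquad|\widehat Q(s,a)-Q^*(s,a)-J^*-c_0|\le\epsilon/2.$$

## 6 Lower Bounds

The restrictions in Corollary 1(i)–(ii) are needed even when optimal actions are unique. For even $d$, let $\mathcal M_d$ be the following family with $d/2$ states and two actions. Initial states, next states, and behavior actions are independent and uniform. Rewards are Bernoulli and independent of the next state, with
$$R^*(s,1)=\tfrac12+\theta_s,\qquad R^*(s,2)=\tfrac12,\qquad0<|\theta_s|\le\tfrac14.$$
For all $N$ and $H$, every member satisfies Assumptions 1–4 with $\tau=q=1$, $\kappa=d$, and $v_0=3/16$. Also $\sigma\le1$.

**Theorem 2.** Let $d\to\infty$ with $d\le n$. In each case below,
$$\liminf_{n\to\infty}\ \inf_{\widetilde J}\ \sup\ \mathbb P\big(\sqrt n\,|\widetilde J-J^*|\ge t_n\big)\ge\tfrac12,$$
where the infimum is over all estimators and $c>0$ depends at most on $\alpha$.

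(i) Suppose $0<\Gamma_0\le1/64$ and $n\Gamma_0^2\le2^{-14}d\log d$. The supremum is over members of $\mathcal M_d$ with $\Gamma\ge\Gamma_0$, and $t_n=cd^{1/4}$.

(ii) Suppose $d\ge n^{\alpha/(1+\alpha)}\log^3n$ for a fixed $\alpha>0$. The supremum is over members with $\omega(t)\le(4t)^\alpha$ for all $t>0$, and $t_n=c\log^\alpha n$.

For fixed $H$, $\Gamma\le1/\log n$, and $\log\kappa\asymp\log n$, the ratio $n\Gamma^2/(\kappa\log\kappa)$ therefore determines what is possible. Normal inference holds when it diverges. Root-$n$ estimation fails in the worst case when it is below a small constant.

## 7 Discussion

Optimal value inference does not require $d=o(\sqrt n)$. Once the evaluation bias is removed, the admissible dimension is governed by near ties, and Corollary 1 and Theorem 2 locate it up to logarithms.

Several questions remain. Logarithmic factors separate the bounds for constant $\Gamma$ and under the margin condition. We have not tracked the dependence on $\tau$. For general features, we do not claim that $\sigma^2$ is the semiparametric efficiency bound. The results are asymptotic, and the finite-sample cost of using many windows has not been studied numerically.

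## A Proof for Section 2

Throughout the appendix, $n$ is sufficiently large.

**Proof of Lemma 1.** Markov kernels do not increase the span, which gives the first bound in (1). The second follows from
$$f=(\widetilde P^\pi)^\tau f+\tfrac12\sum_{k<\tau}(\widetilde P^\pi)^k(f-P^\pi f).$$
By duality, $(\widetilde P^\pi)^\tau$ contracts probability measures in total variation, so $\nu^\pi$ exists and is unique. The series $V^\pi=\frac12\sum_{k\ge0}(\widetilde P^\pi)^k(\pi R^*-J^\pi)$ converges uniformly and solves the stated equation. It has span at most $\tau$ and mean zero under $\nu^\pi$.

For any $Q$ and $Q'$, a statewise mixture of their greedy policies gives a policy $\pi$ with
$$\max_aQ-\max_aQ'=\pi(Q-Q').\tag{7}$$
Hence the $\tau$-th iterate of $V\mapsto\{V+\max_a(R^*+PV)\}/2$ is a contraction on bounded measurable functions modulo constants. Its unique fixed point is also a fixed point of the map itself. Thus $g+V^*=\max_a(R^*+PV^*)$ for some constant $g$. Integrating against $\nu^\pi$ gives $g\ge J^\pi$, with equality for a greedy $\pi$. So $g=J^*$, and by (1) we may take $V^*=V^\pi$ for that policy. ∎

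## B Proofs for Section 3

### B.1 Proof of Lemma 2

Given the randomization, there are at most $n/(rq)+2$ blocks, separated by at least $q$ indices. Detaching them one at a time changes their law by at most $\beta_{\rm mix}(q)$ each time, as in Yu (1994). The total change is $o(1)$. Within a block, (a) follows from the tower property. Conditioning on other, independent blocks does not affect it.

For (b), take $\Sigma=I$. We use the following consequence of the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). If the $Y_j$ are independent positive semidefinite $d\times d$ matrices with $\|Y_j\|\le M$ and $\|\sum_j\mathbb EY_j\|\le1$, then
$$\mathbb P\Big(\Big\|\sum_j(Y_j-\mathbb EY_j)\Big\|\ge t\Big)\le2d\,e^{-t^2/(3M)},\qquad0<t\le1.$$

Let $\Sigma_{\rm del}=n^{-1}\sum_{i\text{ deleted}}\mathbb E[\phi(X_i)\phi(X_i)^\top]$. As a function of the deletions, it has mean $I/r$ and is a sum of independent terms of norm at most $q\kappa/n$. Hence $\|\Sigma_{\rm del}\|=o_p(1)$.

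Given the deletions, each $G_b$ has mean $I-\Sigma_{\rm del}$. It is a sum of independent terms, one per block, of norm at most $2rqB\kappa/n$. By (3), $rqB\kappa\log n/n\to0$ and $d,B\le n$. A union bound gives $\max_b\|G_b-I\|=o_p(1)$, which implies (b). ∎

### B.2 Proof of Proposition 1

Regularity gives $\|I-G_jG_0^{-1}\|\le3\delta\le1/2$. Induction in (4) yields, for $j\le m$ and $1\le l\le L+1$,
$$\|\rho_j\|\le\frac{2\|u\|}m,\qquad\Big\|\rho_j-\frac um\Big\|\le\frac{6\delta\|u\|}m,\qquad\|\rho_{m+l}\|\le\frac{2(3\delta)^l\|u\|}m.\tag{8}$$
Since $1\in\mathcal F$, regularity also gives $B|W_j|/n\le2$. Thus, for every $y\in\mathbb R^d$,
$$\sum_{i\in W_j}\Big(\frac Bn\phi(X_i)^\top y\Big)^2\le\frac{2B}n\|y\|^2,\qquad\sum_{i\in W_j}\Big|\frac Bn\phi(X_i)^\top y\Big|\le2\|y\|.$$
Taking $y=G_0^{-1}\rho_j$ and summing over $j$ proves (a). Taking $y=G_0^{-1}\rho_j-\mathbf 1\{j\le m\}u'/m$ proves (c).

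Summing the recursion (4) gives $\sum_iw_i(u)\phi(X_i)=u-\rho_{m+L+1}$. By (8), $\|\rho_{m+L+1}\|\le2^{-L}\|u\|\le\eta\|u\|$. Write $g=\theta^\top\phi+g'$ with $\|g'\|_\infty\le M\eta$, so that $\|\theta\|\le2M$. The error in (b) is at most
$$2M\eta\|u\|+M\eta\Big(\sum_i|w_i(u)|+\|\mu\|_1\Big),$$
and (a) completes the proof. ∎

### B.3 Localization

The event $\mathcal G$ is not predictable, so the martingale bounds use a stopped version of the weights. Let $\chi_i$ be the indicator that both of the following hold:

- All windows before that of $i$ are regular.
- The partial sum defining the current $G_b$, through $X_i$, has norm at most $2$.

Then $\chi_i$ is predictable. It equals one whenever all windows through that of $i$ are regular. The bound (8) on $\rho_j$ uses only earlier windows, so the proof of (a) gives, on every sample path,
$$\sum_i\chi_iw_i(u)^2\le C\|u\|^2/n_m.\tag{9}$$

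## C Proofs for Section 4

We use Proposition 2, whose proof in Appendix D is independent of this appendix. Write $\pi=\widehat\pi$, $u^\pi=\nu^\pi\pi\phi$, and $u^{\rm unif}=\nu^{\rm unif}\pi^{\rm unif}\phi$. Then $\lambda=\phi^\top u^{\rm unif}$ and $\sigma\asymp\|u^{\rm unif}\|\ge1$. Define
$$e_i^\pi=R_i+V^\pi(S_i')-(R^*+PV^\pi)(X_i),$$
and define $e_i^*$ in the same way with $V^*$. On the evaluation indices, both are bounded martingale differences.

### C.1 The Learned Policy

**Lemma 3.** Under (6), on the event in Proposition 2,
$$J^*-J^\pi=o(n^{-1/2}),\qquad\|u^\pi-u^{\rm unif}\|=o(1),\qquad\operatorname{Var}(e_i^\pi-e_i^*\mid\mathcal H_i)\le C\epsilon.$$

*Proof.* Outside $\mathcal B$, the selected actions include every optimal action and all have $\Delta\le2\epsilon$. Hence $\pi=\pi^{\rm unif}$ outside $\mathcal B\cup\mathcal N_{2\epsilon}$. This set has $\nu^{\rm unif}$-measure at most $p=\omega(2\epsilon)+1/n$. The identity
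$$\nu^\pi-\nu^{\rm unif}=\sum_{k\ge0}\nu^{\rm unif}(\widetilde P^\pi-\widetilde P^{\pi^{\rm unif}})(\widetilde P^\pi)^k$$
and (1) show that the two stationary state-action laws differ by at most $Cp$ in total variation. Thus $\|u^\pi-u^{\rm unif}\|\le Cp\sqrt\kappa\le Cp\sqrt n\,\epsilon\to0$.

The same comparison gives $\nu^\pi(\mathcal N_{2\epsilon})\le Cp$. Applied to $P(\mathcal B\mid\cdot)\le\epsilon$, together with invariance, it gives $\nu^\pi(\mathcal B)\le1/n+Cp\epsilon$. By (2),
$$0\le J^*-J^\pi\le C(p\epsilon+1/n)=o(n^{-1/2}).$$

Finally, let $g=V^\pi-V^*$. Then $g=P^\pi g-\pi\Delta+J^*-J^\pi$, and $0\le P\pi\Delta\le C\epsilon$. Applying $P^\pi$ to this identity and using (1) gives $\operatorname{sp}(P^\pi g)\le C\epsilon$. Therefore
$$\operatorname{Var}(g(S')\mid X=x)\le C\epsilon^2+2P[(\pi\Delta)^2](x)\le C\epsilon.\qquad∎$$

### C.2 Stability of the Adjoint Recursion

In this subsection, $L^2$ norms are conditional on the randomization, $W_0$, and the pilot windows. Let $\mathcal G_k\supseteq\mathcal G$ be the event that all windows before evaluation epoch $k$ are regular. For $k=K$, this means all windows through the last epoch. Put $\Lambda=\|u^\pi\|$. Since $1\in\mathcal F$ and the measures have mass one, $\Lambda\ge1$ and $\|u_k\|\ge1$.

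**Lemma 4.** Let $L\le k\le K$, and let $f$ be a function from $\mathcal S$ to a Euclidean space, determined before evaluation, with $\sup_s\|f(s)\|\le F$. Then
$$\|\mathbf 1_{\mathcal G}(\nu_k-\nu^\pi)f\|_{L^2}\le\frac{CF\Lambda}{\sqrt{n_m}},\qquad\big\|\mathbf 1_{\mathcal G}(\|u_k\|+\|\nu_k\|_1)\big\|_{L^2}\le C\Lambda.$$

*Proof.* Write (5) as $\nu_{k+1}=\nu_k\widetilde P^\pi+\zeta_k+\xi_k$, where
$$\zeta_k=\frac12\sum_{i\in E_k}w_i\{\delta_{S_i'}-P(\cdot\mid X_i)\},$$
$$\xi_k=\frac12\Big\{\sum_{i\in E_k}w_iP(\cdot\mid X_i)-\nu_kP^\pi+\Big(1-\sum_{i\in E_k}w_i\Big)\delta_{s_0}\Big\}.$$
Both measures have mass zero. On $\mathcal G_{k+1}$, Proposition 1(a)–(b) gives
$$\|\xi_k\|_1\le C\eta(\|u_k\|+\|\nu_k\|_1),\qquad\|\nu_{k+1}\|_1\le\tfrac12\|\nu_k\|_1+C\|u_k\|.\tag{10}$$
Unrolling the recursion,
$$\nu_k-\nu^\pi=(\nu_0-\nu^\pi)(\widetilde P^\pi)^k+\sum_{j<k}(\zeta_j+\xi_j)(\widetilde P^\pi)^{k-1-j}.$$

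Set $a_k=\|\mathbf 1_{\mathcal G_k}u_k\|_{L^2}$ and $b_k=\|\mathbf 1_{\mathcal G_k}(\|u_k\|+\|\nu_k\|_1)\|_{L^2}$. Applying (1) to one-dimensional projections shows that the range of $(\widetilde P^\pi)^tf$ has diameter at most $4F\varrho^t$.

On $\mathcal G_k$, we may replace $w_i$ by $\chi_iw_i$ in $\zeta_j$ for each $j<k$. Martingale orthogonality and (9) then bound the $L^2$ norm of $\mathbf 1_{\mathcal G_k}\zeta_j(\widetilde P^\pi)^tf$ by $CF\varrho^ta_j/\sqrt{n_m}$. By (10), the corresponding bound for $\xi_j$ is $CF\varrho^t\eta b_j$. Since $\eta\le n_m^{-1/2}$, for every $k\le K$,
$$\|\mathbf 1_{\mathcal G_k}(\nu_k-\nu^\pi)f\|_{L^2}\le CF\Big(\varrho^k+n_m^{-1/2}\sum_{j<k}\varrho^{k-j}b_j\Big).\tag{11}$$

Let $h_k=\Lambda+\sqrt\kappa\,\varrho^{k/2}$ and $\Theta=\max_{k\le K}a_k/h_k$. This is finite by (10) and $\|u_k\|\le\sqrt\kappa\|\nu_k\|_1$. Since $\varrho^{1/2}\ge2^{-1/2}$, (10) and summation of geometric series give
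$$b_k\le C\sum_{j\le k}2^{-(k-j)}a_j\le C\Theta h_k,\qquad\sum_{j<k}\varrho^{k-j}h_j\le Ch_k.$$
Apply (11) with $f=\pi\phi$ and $F=\sqrt\kappa$. This yields
$$\Theta\le C+C\Theta\sqrt{\kappa/n_m}.$$
By (3), $\kappa/n_m\le4rL\kappa/n\to0$, so $\Theta\le C$. For $k\ge L$, we have $\varrho^{k/2}\le1/n$ and $h_k\le2\Lambda$. The bound on $b_k$ and (11) now give both claims. ∎

### C.3 Proof of Theorem 1

By Lemma 3, $\Lambda\le C\sigma$ with probability tending to one.

*Step 1: martingale representation.* We have $R_i=e_i^\pi+(R^*+PV^\pi)(X_i)-V^\pi(S_i')$ and $\nu_k\pi(R^*+PV^\pi)=J^\pi+\nu_kV^\pi$. On $\mathcal G$, Proposition 1(b) and (5) give
$$\sum_{i\in E_k}w_iR_i=J^\pi+\sum_{i\in E_k}w_ie_i^\pi+2(\nu_k-\nu_{k+1})V^\pi+O\big(\eta(\|u_k\|+\|\nu_k\|_1)\big).$$
Average over $k=L,\dots,K-1$. By Lemma 4, the last term contributes $O_p(\eta\sigma)$. The third term telescopes to
$$\frac2m(\nu_L-\nu_K)V^\pi=O_p\Big(\frac\sigma{m\sqrt{n_m}}\Big)=O_p\Big(\frac\sigma{\sqrt{mn}}\Big),$$
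where we used Lemma 4 with $f=V^\pi$. Together with Lemma 3,
$$\widehat J-J^*=\sum_i\widehat w_ie_i^\pi+o_p(\sigma/\sqrt n).\tag{12}$$

*Step 2: replacement of the weights.* Let $\mathcal I$ consist of the indices in the main windows of epochs $L,\dots,K-1$. Put $n'=mn_m=nr^2/(r+2)^2$ and $w_i^\circ=\mathbf 1\{i\in\mathcal I\}\lambda(X_i)/n'$. On $\mathcal G$, Proposition 1(c) gives
$$n\sum_i(\widehat w_i-w_i^\circ)^2\le\frac Cm\sum_{k=L}^{K-1}\big(\delta^2\|u_k\|^2+\|u_k-u^{\rm unif}\|^2\big)=o_p(\sigma^2).\tag{13}$$
The last step uses Lemma 3, and Lemma 4 with $f=\pi\phi$. Similarly, Proposition 1(a) gives $n\sum_i\widehat w_i^2=O_p(\sigma^2)$.

By these bounds and Lemma 3, the martingale $\sum_i(\widehat w_ie_i^\pi-w_i^\circ e_i^*)$ has predictable variation $o_p(\sigma^2/n)$. Stop it before that variation exceeds a small multiple of $\sigma^2/n$ and apply Chebyshev's inequality. This shows that the martingale is $o_p(\sigma/\sqrt n)$. Hence (12) becomes
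$$\widehat J-J^*=\frac1{n'}\sum_{i\in\mathcal I}\lambda(X_i)e_i^*+o_p(\sigma/\sqrt n).\tag{14}$$

*Step 3: normal limit.* Put $Y_i=\mathbf 1\{i\in\mathcal I\}\lambda(X_i)e_i^*/(\sigma\sqrt n)$. Since $\|\lambda\|_\infty\le\sqrt\kappa\|u^{\rm unif}\|$, we have $|Y_i|\le C\sqrt{\kappa/n}$.

Every index belongs to $\mathcal I$ with probability $(1-1/r)n'/n\to1$. The conditional mean of $\sum_iY_i^2$ given the randomization is at most one and has expectation tending to one. It therefore tends to one in probability. Given the randomization, the blocks contribute independent nonnegative terms of size at most $Crq\kappa/n$. So the conditional variance is at most $Crq\kappa/n\to0$, and $\sum_iY_i^2\to1$ in probability.

A martingale-difference array whose entries are bounded by a deterministic $o(1)$, and whose sum of squares tends to one in probability, has a standard normal limit (McLeish, 1974, Theorem 2.3). With (14), this proves the first assertion.

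*Step 4: variance estimation.* On the event in Proposition 2, every estimated residual in $\widehat\sigma^2$ is within $\epsilon$ of $e_i^*$. The triangle inequality gives
$$\Big|\widehat\sigma-\Big(n\sum_i(w_i^\circ e_i^*)^2\Big)^{1/2}\Big|\le\epsilon\Big(n\sum_i\widehat w_i^2\Big)^{1/2}+C\Big(n\sum_i(\widehat w_i-w_i^\circ)^2\Big)^{1/2}.$$
The right side is $o_p(\sigma)$ by Step 2. The square root on the left is $\sigma(1+o_p(1))$ by Step 3. ∎

### C.4 Proofs of Corollaries 1 and 2

For Corollary 1, take $\epsilon=r^2\sqrt{\kappa\log n/n}$ and let $r$ diverge slowly enough. Then (3) holds and $\epsilon\to0$. In case (i), $2\epsilon<\Gamma$ eventually, so $\omega(2\epsilon)=0$. In case (ii), $\sqrt n\,\epsilon^{1+\alpha}\to0$.

For Corollary 2, irreducibility implies that multiplication by any $\widetilde P^\pi$ strictly enlarges the support of a probability vector, unless that support is $\mathcal S$. Every product of $|\mathcal S|$ such kernels therefore has positive entries. By compactness, the entries have a common positive lower bound. This gives Assumption 1 for some $\tau$. Assumptions 2 and 4 hold, $\kappa$ is bounded, and $\Gamma>0$. Conditions (3) and (6) follow directly.

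It remains to check Assumption 3. If $q\ge H$, then $\beta_{\rm mix}(q)=0$. Otherwise, the Markov property bounds $\beta_{\rm mix}(q)$ by the largest coefficient between two state-action pairs at lag $q$ in one trajectory. This is at most $|\mathcal X|^2$ times the strong-mixing coefficient at that lag. The strong-mixing coefficients are nonincreasing and have bounded sum, so $\beta_{\rm mix}(q)=O(1/q)$. Thus $(n/q)\beta_{\rm mix}(q)=O(n^{-1/3})$. ∎

## D Proof for Section 5

**Proof of Proposition 2.** *The exceptional set.* For pilot epoch $k$ and a fixed $x$, define the martingale sum
$$D_k(x)=\sum_i\chi_iw_i(\phi(x))\{R_i+V_k(S_i')-(R^*+PV_k)(X_i)\}.$$
The terms in braces are bounded by $3r$, and $n_{m_k}\ge n/\{4r(L-k)^2\}$. Put
$$\epsilon_k=C_1(L-k)r^{3/2}\sqrt{\kappa\log n/n}.$$
For a large constant $C_1$, (9) and the Azuma–Hoeffding inequality for predictable weights give $\mathbb P(|D_k(x)|>\epsilon_k)\le n^{-7}$, conditionally on the randomization. Our conditions imply
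$$\max_k\epsilon_k\to0,\qquad\epsilon_{L-1}=o(\epsilon),\qquad r\eta\sqrt\kappa=o(\epsilon_{L-1}).$$

Let $\mathcal B=\{s:|D_k(s,a)|>\epsilon_k\text{ for some }k,a\}$. Each fixed state belongs to $\mathcal B$ with probability at most $n^{-5}$. By Fubini's theorem and Markov's inequality, with probability tending to one,
$$s_0\notin\mathcal B,\qquad(\bar\nu+\nu^{\rm unif})(\mathcal B)\le n^{-2}.$$
Given the randomization, the evaluation transitions are independent of $\mathcal B$. A union bound shows that they all avoid it with probability tending to one. We work on these events and on $\mathcal G$.

The function $g=P(\mathcal B\mid\cdot)$ satisfies $\|g\|_{\bar\mu,2}^2\le\bar\nu(\mathcal B)\le\eta^2$. Its approximant in $\mathcal F$ has $L^2(\bar\mu)$ norm at most $2\eta$, and hence supremum norm at most $2\eta\sqrt\kappa$. Therefore
$$\sup_xP(\mathcal B\mid x)\le3\eta\sqrt\kappa\le\epsilon,\tag{15}$$
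which completes (a). Proposition 1(b), with $\mu$ a point mass, also gives
$$|Q_k-R^*-PV_k|(s,a)\le\epsilon_k+Cr\eta\sqrt\kappa\le2\epsilon_k\qquad(s\notin\mathcal B).\tag{16}$$

*Error propagation.* Define $U_0=0$ and
$$\psi_k=(Q_k-R^*-PU_k)\mathbf 1\{s\notin\mathcal B\},\qquad U_{k+1}=\tfrac12U_k+\tfrac12\max_a(R^*+PU_k+\psi_k)-\gamma_k,$$
where the constant $\gamma_k$ makes $U_{k+1}(s_0)=0$. We show by induction that $|U_k|\le r$ everywhere and that $U_k=V_k$ outside $\mathcal B$.

Suppose this holds through step $k$. Then (15) and (16) give $\|\psi_j\|_\infty\le3\epsilon_j$ for $j\le k$. By (7), there are policies $\pi_j$ with
$$U_{j+1}-V^*=\widetilde P^{\pi_j}(U_j-V^*)+\tfrac12\pi_j\psi_j+\text{constant}.$$
Thus (1) gives
$$\operatorname{sp}(U_{k+1}-V^*)\le2\tau\varrho^{k+1}+6\sum_{j\le k}\varrho^{k-j}\epsilon_j.\tag{17}$$
In particular, $\|U_{k+1}\|_\infty\le3\tau+o(1)\le r$. Outside $\mathcal B$, the function $U_{k+1}$ equals $V_{k+1}$ before truncation, because $s_0\notin\mathcal B$. The truncation is therefore inactive there, which completes the induction.

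Since $\epsilon_j=(L-j)\epsilon_{L-1}$, (17) gives $\operatorname{sp}(U_{L-1}-V^*)\le C\epsilon_{L-1}=o(\epsilon)$. Outside $\mathcal B$, we have $\widehat V=U_{L-1}$ and $\widehat Q=R^*+PU_{L-1}+\psi_{L-1}$. Part (b) follows with $c_0=-V^*(s_0)$. ∎

## E Proof for Section 6

### E.1 Priors with Matching Moments

**Lemma 5.** For an integer $\ell\ge1$ and $0<z\le1/4$, there are two symmetric laws on $\{y:z\le|y|\le1\}$ whose moments of order less than $2\ell$ agree, and whose means of $y^+$ differ by at least $z^2e^{-4\ell z}/5$.

*Proof.* Put $t(\vartheta)=\{1+z^2-(1-z^2)\cos\vartheta\}/2\in[z^2,1]$ and
$$\mathcal Lf=\frac1{2\ell}\sum_{j=0}^{2\ell-1}(-1)^jf(\pi j/\ell).$$
Then $\mathcal L\cos(k\vartheta)$ equals one if $k$ is an odd multiple of $\ell$, and zero otherwise. Let $y=\pm\sqrt{t(\pi j/\ell)}$ with a fair sign. Take $j$ uniform over the even indices for one law and over the odd indices for the other. Odd moments vanish, and $\mathcal Lt^k=0$ for $k<\ell$, so the required moments agree. The means of $y^+$ differ by $|\mathcal L\sqrt t|$.

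For $v>0$, the Poisson kernel expansion reads
$$\frac1{t+v}=\frac{1+2\sum_{k\ge1}b_v^k\cos(k\vartheta)}{\sqrt{(1+v)(z^2+v)}},\qquad b_v=\frac{\sqrt{1+v}-\sqrt{z^2+v}}{\sqrt{1+v}+\sqrt{z^2+v}}.$$
Hence $\mathcal L(t+v)^{-1}\ge0$ for all $v>0$. For $v\le z^2$, the denominator in the expansion is at most $2z$, and $b_v\ge(1-\sqrt2z)/(1+\sqrt2z)\ge e^{-4z}$. In that range, $\mathcal L(t+v)^{-1}\ge e^{-4\ell z}/z$. Using $\sqrt t=\pi^{-1}\int_0^\infty\{1-v/(t+v)\}v^{-1/2}\,dv$, we obtain
$$-\mathcal L\sqrt t=\frac1\pi\int_0^\infty\sqrt v\,\mathcal L(t+v)^{-1}\,dv\ge\frac2{3\pi}z^2e^{-4\ell z}.\qquad∎$$

### E.2 Proof of Theorem 2

In $\mathcal M_d$, the gap at state $s$ is $|\theta_s|$ and $J^*=1/2+(2/d)\sum_s\theta_s^+$. Set
$$\ell=\lceil\log d\rceil,\qquad h=\min\Big\{\frac14,\sqrt{\frac{d\log d}{60n}}\Big\}.$$
For $T\le d/2$, define two priors by drawing $\theta_1/h,\dots,\theta_T/h$ independently from one or the other law in Lemma 5. Set the remaining coordinates to $1/4$.

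*The priors cannot be distinguished.* Condition on all states and actions, whose law does not depend on $\theta$. Let $N_s\sim\operatorname{Bin}(n,1/d)$ count the visits to $(s,1)$. Relative to fair Bernoulli rewards, the likelihood ratios at $\theta$ and $\theta'$ have inner product $(1+4\theta\theta')^{N_s}$. Moment matching bounds the squared $L^2$ distance between the two mixture likelihoods at $s$ by
$$4\sum_{j\ge2\ell}\frac{(4N_sh^2)^j}{j!}\le4e^{-4\ell}\exp(4e^2N_sh^2).$$
Their total variation distance is therefore at most $e^{-2\ell}\exp(15N_sh^2)$. Since $15h^2\le1$,
$$\mathbb E\exp(15N_sh^2)\le\exp(30nh^2/d)\le\sqrt d.$$
Summing over states, the two mixture laws of the data are within total variation distance $d^{-1/2}$.

*The values are separated.* The prior means of $J^*$ differ by at least
$$\Xi=\frac{2Th}{5d}z^2e^{-4\ell z}.$$
Under either prior, the standard deviation of $J^*$ is at most $h\sqrt T/d$. This is $o(\Xi)$ if
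$$\sqrt T\,z^2e^{-4\ell z}\to\infty.\tag{18}$$
Given an estimator, consider the test that selects the nearer prior mean. It is correct whenever the estimation error and the deviation of $J^*$ from its prior mean are both less than $\Xi/4$. Its two error probabilities sum to at least $1-d^{-1/2}$. Under (18), Chebyshev's inequality therefore shows that the estimator errs by at least $\Xi/4$, with probability at least $1/2-o(1)$, at some point in the support of the priors.

*Case (i).* Take $z=1/16$ and $T=d/2$. Every gap is at least $h/16\ge\Gamma_0$. The expression in (18) has order $d^{1/4}$. Since $d\le n$, we have $\sqrt n\,\Xi\asymp\sqrt n\,hd^{-1/4}\gtrsim d^{1/4}$.

*Case (ii).* Take $z=1/\ell$ and $T=\lfloor(d/2)(h/\ell)^\alpha\rfloor$. Then $\omega(t)=0$ for $t<h/\ell$, and $\omega(t)\le(h/\ell)^\alpha$ for $t<1/4$. Thus $\omega(t)\le(4t)^\alpha$ for all $t$.

Here $\ell\asymp\log n$ and $h\gtrsim n^{-1/(2+2\alpha)}\log^2n$. It follows that $T\gtrsim n^{\alpha/(2+2\alpha)}$, so (18) holds. Finally,
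$$\sqrt n\,\Xi\asymp\sqrt n\,h^{1+\alpha}\ell^{-\alpha-2}\gtrsim\log^\alpha n.\qquad∎$$
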